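\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\nm}{n_{\min}}
\newcommand{\db}{\overline{d^2}}

\title{A Short Proof of Spectral Community Recovery for Multi-relational Sparse Networks, with Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya and Chatterjee (2020) state a misclassification bound for spectral clustering of a pruned sum of squared adjacency matrices. Their setting is a multilayer stochastic block model with $n$ nodes, $T$ layers and degree parameter $d$. We show that the statement is false as printed, for two separate reasons, and we give a short elementary proof of a corrected theorem. For $d\ge1$ we obtain the full stated bound, with a smaller failure probability, if the layers are pruned before they are squared. We obtain it for the unchanged algorithm if also $Td^3\ge\log^2n$. In all other cases we obtain it up to an explicit factor. The concentration argument consists of one scalar martingale bound, one union bound over sign vectors, and a rounding step.
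\end{abstract}

\section{Introduction}\label{sec:intro}

Many network data sets record several kinds of links among the same individuals. A basic task is to find a partition of the individuals that is shared by all of these layers. Adding the adjacency matrices can cancel assortative layers against disassortative ones. Adding their squares avoids the cancellation, and leads to a natural spectral method.

In this paper we revisit the main result of Bhattacharyya and Chatterjee \cite[Theorem 4.1]{BC20}. Their algorithm deletes the diagonal of the sum of squares, prunes nodes with unusually many neighbors or two-step neighbors, and clusters the leading eigenvectors. Their theorem asserts an error of order $(Td)^{-1/2}$ for well-separated balanced communities. No factor of $\log n$ appears, so $Td$ may grow arbitrarily slowly. The difficulty is to bound the spectral norm of a sparse random matrix that is quadratic in the edges and has been pruned using the same data.

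For a single sparse adjacency matrix, such bounds come from the Kahn--Szemer\'edi division into light and heavy pairs \cite{FKS,FO,LR}, or from an iterated Grothendieck--Pietsch factorization \cite{LLV}. Light and heavy pairs are also used for sums of layers in \cite{BC18}. Squares need further work. Lei and Lin \cite{LL} treat the unpruned sum of squares by decoupling and matrix Bernstein inequalities, and they require $Td^2\gtrsim\log(n+T)$. Braun \cite{Br} combines decoupling with the Kahn--Szemer\'edi method for Gram matrices of bipartite graphs. V\"alimaa and Leskel\"a \cite{VL} remove the logarithm for trimmed, diagonal-deleted Gram matrices of very wide matrices with independent entries. Their proof passes through nets, light and heavy weights, and mixed matrix products. Zhou and Zhu \cite{ZZ} obtain multilayer consistency without a logarithm for a different estimator, which is defined through an exponentially large net.

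Among spectral results, \cite{LL} and \cite{VL} are the closest to ours. The text of \cite{BC20} from which we worked does not include a proof, and we know the related manuscript \cite{BCms} only from its abstract. Our comparison of methods is therefore with the papers in the previous paragraph.

\emph{The theorem of \cite{BC20} cannot be proved exactly as printed, because it is false.} Deleting the row and column of a high-degree node after squaring leaves behind the clique formed by its neighbors, and such cliques can capture the leading eigenvectors. Also, when $d$ is very small, $Td$ can be large although no layer contains a path of length two.

\subsection{Contributions of our work}
\begin{itemize}
\item[(a)] For $d\ge1$ we prove the bound of \cite{BC20}, under its own hypothesis and with the same dependence on every parameter, for the algorithm that prunes the same nodes before squaring.
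\item[(b)] The same proof gives that bound for the original algorithm when $d\ge1$ and $Td^3\ge\log^2n$. For all other parameters it gives the bound, for both algorithms, with an explicit extra factor.
\item[(c)] We give counterexamples showing that the extra factor cannot be dropped, either for large $n$ or for small $d$.
\item[(d)] The proof uses no net of the sphere, no light and heavy pairs, no decoupling and no matrix concentration inequality. Beyond textbook inequalities, it quotes only the Davis--Kahan theorem.
\end{itemize}

The individual tools are known. The martingale estimate is Freedman's \cite{Fr}. The rounding lemma is a weak, Cheeger-type relative of the converse mixing lemma of Bilu and Linial \cite{BL}. The $K$-means argument is that of Lei and Rinaldo \cite{LR}. We prove all three in the form needed. What makes them sufficient is the following observation. To control paths between $s$ retained nodes, one never has to exclude more than $s$ middle nodes. The dependence created by pruning can therefore be absorbed into the union bound.

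\subsection{Structure of the paper}
The model is set up in \S\ref{sec:model} and the two algorithms in \S\ref{sec:alg}. The results are stated in \S\ref{sec:theory} and proved in \S\ref{sec:proofs}. We close in \S\ref{sec:concl} with what remains open.

\section{Multi-relational Network Data and Model}\label{sec:model}

\subsection{Multi-relational networks data}
We observe $T$ undirected graphs without loops on the node set $[n]=\{1,\dots,n\}$. Their adjacency matrices are $A^{(1)},\dots,A^{(T)}$.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $M$, $\lambda_k(M)$ is its $k$-th largest eigenvalue, $M_V$ is its principal submatrix on $V$, and $\langle M\rangle$ is $M$ with its diagonal set to zero. The indicator vector of $I\subset[n]$ is $\one_I$, and $\one=\one_{[n]}$. A \emph{sign vector on $I$} has entries in $\{0,1,-1\}$ and vanishes outside $I$. A \emph{membership matrix} is a $0$--$1$ matrix with $K$ columns and a single $1$ in each row.

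\subsection{Multilayer Stochastic Block Model}
The nodes are divided into communities $\mathcal C_1,\dots,\mathcal C_K$, with membership matrix $Z$. We regard $Z$ as fixed; if the labels are random, we condition on them. Given symmetric matrices $B^{(t)}\in[0,1]^{K\times K}$, put $P^{(t)}=ZB^{(t)}Z^\top$. The variables $A^{(t)}_{ij}$, for $i<j$ and $t\in[T]$, are independent and Bernoulli with means $P^{(t)}_{ij}$.

\section{Community Detection Algorithms}\label{sec:alg}

Both algorithms use the pruning rule of \cite{BC20}. Let $S=\langle\sum_t(A^{(t)})^2\rangle$ and
\[
D^{[1]}_i=\max_t\sum_jA^{(t)}_{ij},\qquad D^{[2]}_i=\sum_jS_{ij},\qquad \db=\frac1{nT}\sum_iD_i^{[2]}.
\]
For $l=1,2$, let $\tau_l$ be the $\Gamma_l$-th largest of $D^{[l]}_1,\dots,D^{[l]}_n$, where
\[
\Gamma_l=\lceil ne^{-x_l}\rceil,\qquad x_1=\tfrac12T^{1/2}\big(\db\big)^{3/4},\qquad x_2=\tfrac13T\big(\db\big)^{1/2}.
\]
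The sets of retained and pruned nodes are
\[
V=\{i:D_i^{[1]}\le\tau_1,\ D_i^{[2]}\le\tau_2\},\qquad R=[n]\setminus V.
\]

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} (square, then prune; Algorithm 1 of \cite{BC20}).\\
\textbf{Input:} $A^{(1)},\dots,A^{(T)}$, $K$ and $\epsilon>0$.\qquad \textbf{Output:} a label for each node.
\begin{enumerate}
\item Compute $V$, and set $A^{[2]}=S_V$.
\item Let the columns of $\hat U$ be orthonormal eigenvectors of $A^{[2]}$ for its $K$ largest eigenvalues.
\item Find a membership matrix $\hat Z$ and $\hat X\in\R^{K\times K}$ for which $\|\hat Z\hat X-\hat U\|_F^2$ is within a factor $1+\epsilon$ of its minimum.
\item Label $V$ according to $\hat Z$, and give label $1$ to the nodes of $R$.
\end{enumerate}
\textbf{Algorithm $1'$} (prune, then square). Proceed in the same way, with the same $V$, but in step 1 set $A^{[2]}=\big\langle\sum_t(A^{(t)}_V)^2\big\rangle$.
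}}
\medskip

Both matrices count paths of length two between retained nodes. The only difference is that Algorithm $1'$ ignores a path whose middle node has been pruned.

\section{Theoretical Justification}\label{sec:theory}

\subsection{Consistency under the multilayer stochastic block model}
As in \cite{BC20}, let $\nm$ be the size of the smallest community, and let
\[
d=n\max_{a,b,t}B^{(t)}_{ab},\qquad \lambda=\frac1T\sum_t\lambda_K\Big(\big(\tfrac ndB^{(t)}\big)^2\Big).
\]
Let $f_a$ be the fraction of $\mathcal C_a$ that is misclassified, with the output labels permuted to minimize $\sum_af_a$. Put $\gamma=\lambda(\nm/n)^2$ and $d_+=\max\{d,1\}$, and define
\[
\kappa=\frac{d_+}{d}\ \text{ for Algorithm }1',\qquad
\kappa=\frac{d_+}{d}\max\Big\{1,\frac{\log n}{d_+\sqrt{Td}}\Big\}^{1/2}\ \text{ for Algorithm }1.
\]

\begin{thm}\label{thm:main}
For every $\epsilon>0$ there is a constant $C=C(\epsilon)$ such that the following holds for both algorithms and every $\Delta>8$. If
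\begin{equation}\label{eq:hyp}
\gamma>\max\Big\{\frac7n,\ \frac{C\kappa\Delta\sqrt K}{(Td)^{1/4}}\Big\},
\end{equation}
then
\begin{equation}\label{eq:concl}
\pr\Bigg(\sum_{a\in[K]}f_a\le\bigg[\frac{C\kappa\Delta\sqrt K}{(Td)^{1/4}\gamma}\bigg]^2\Bigg)\ge1-(Td)^{-3/4}-n^{-\Delta^2}.
\end{equation}
Here $\kappa=1$ for Algorithm $1'$ whenever $d\ge1$, and $\kappa=1$ for Algorithm 1 whenever $d\ge1$ and $Td^3\ge\log^2n$.
\end{thm}

\begin{rem}\label{rem:printed}
Theorem 4.1 of \cite{BC20} is this statement for Algorithm 1, with $\kappa$ replaced by $1$ and with the larger failure probability
\[
(C'/n+2K)(Td)^{-3/4}+2n^{5-\Delta^2/12}.
\]
We call it the \emph{printed statement}. Theorem \ref{thm:main} gives its conclusion on every range of parameters where $\kappa$ is bounded. For Algorithm $1'$ this means every range $d\ge d_0>0$, with no further restriction on $n$, $T$, $K$ or the community sizes.
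\end{rem}

\begin{rem}
Suppose that $K$ is fixed, the communities are balanced and $\gamma>7/n$. If $(Td)^{1/4}\lambda/\kappa\to\infty$, then $\sum_af_a\to0$ in probability, as one sees by letting $\Delta\to\infty$ slowly. This includes the case of fixed $n$.
\end{rem}

\begin{rem}
For Algorithm 1 with $d\ge1$, the error bound in \eqref{eq:concl} equals
\[
\frac{C^2\Delta^2K}{\gamma^2}\max\Big\{\frac1{\sqrt{Td}},\frac{\log n}{Td^2}\Big\}.
\]
So for fixed $K$ and $\gamma>7/n$, the unchanged algorithm is consistent once $Td^2/\log n\to\infty$.
\end{rem}

\subsection{Necessity of the corrections}

\begin{prop}\label{prop:false}
Take two communities of size $n/2$ and $B^{(t)}=\operatorname{diag}(d/n,d/n)$, so that $\gamma=1/4$.
\begin{itemize}
\item[(i)] Let $T=1$, fix a sufficiently large $d$, and let $n\to\infty$. Suppose that step 3 gives equal labels to equal rows, as any nearest-center rule with fixed tie-breaking does. Then Algorithm 1 has $f_1+f_2\ge3/4$ with probability tending to one, for every choice of $\hat U$. Hence the printed statement is false even for $d\ge1$.
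\item[(ii)] Let $n=30$, $d=T^{-2/3}$ and $T\to\infty$. Then the printed statement is false for both algorithms.
\end{itemize}
\end{prop}

Part (ii) is in line with Lei, Zhang and Zhu \cite{LZZ}, who give evidence that efficient recovery from very sparse layers is governed by $Td^2$ and not by $Td$.

\section{Proofs}\label{sec:proofs}

\subsection{Set-up}
We treat the two algorithms together. Let $J_0$ be the set of forbidden middle nodes and $h$ a scale for the degrees:
\[
\begin{array}{lll}
J_0=R,&h=d_+\sqrt{Td}&\text{for Algorithm }1',\\[2pt]
J_0=\emptyset,&h=\max\{d_+\sqrt{Td},\log n\}&\text{for Algorithm }1.
\end{array}
\]
Put
\[
p=d/n,\qquad m=Td,\qquad \mu=md,\qquad \sigma=md_+,\qquad \delta=\kappa m^{-1/4}.
\]
Then $\sqrt{h\sigma}=\delta\mu$ and $h^2\ge d_+\sigma$.

We assume \eqref{eq:hyp} with $C$ large. Taking traces gives $\lambda\le K$, so $\gamma\le\nm/n\le1$. Therefore
\begin{equation}\label{eq:large}
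\min\{\gamma,\ \gamma d/d_+\}\ge Cm^{-1/4},\qquad m\ge C^4,\qquad T=m/d\le m^{5/4}.
\end{equation}
In particular we may assume that $m$ exceeds any given absolute constant, and $h\ge d_+$.

For $J\subset[n]$, define
\[
S^J_{ij}=\one\{i\ne j\}\sum_t\sum_{k\notin J}A^{(t)}_{ik}A^{(t)}_{kj},\qquad
Q^J=\E S^J,\qquad
M^J_{ij}=\sum_t\sum_{k\notin J}P^{(t)}_{ik}P^{(t)}_{kj}.
\]
The expectation is taken for fixed $J$; a random set is substituted only afterwards. In both algorithms $A^{[2]}=S^{J_0}_V$.

Entrywise, $0\le Q^J\le M^J\le\mu/n$. Off the diagonal, $Q^J$ and $M^J$ differ only through the terms $k\in\{i,j\}$, hence by at most $2\mu/n^2$. Bounding the norm by the largest row sum gives
\begin{equation}\label{eq:bias}
\|M^J-Q^J\|\le3\mu/n.
\end{equation}
Moreover $M^J=Z\big(\sum_tB^{(t)}NB^{(t)}\big)Z^\top$ with $N=\operatorname{diag}(|\mathcal C_a\setminus J|)$. Suppose that $W\subset[n]\setminus J$ meets every community. Then the range of $M^J_W$ is the space of vectors on $W$ that are constant on communities, and
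\begin{equation}\label{eq:signal}
\lambda_K(M^J_W)\ge T\lambda p^2\min_a|\mathcal C_a\cap W|^2=\gamma\mu\,\min_a\big(|\mathcal C_a\cap W|/\nm\big)^2.
\end{equation}

Finally, for $I\subset[n]$ let $X_{tk}=X_{tk}(I)=\sum_{i\in I}A^{(t)}_{ik}$. Counting paths by their middle node gives
\begin{equation}\label{eq:paths}
\sum_{t,k}X_{tk}(X_{tk}-1)=\one_I^\top S\one_I\le\sum_{i\in I}D^{[2]}_i.
\end{equation}
We index the potential edges by $e=(t,\{i,k\})$. Edge $e$ has indicator $A_e$ and mean $p_e\le p$, and we put $\xi_e=A_e-p_e$. We write $e\sim f$ if $e$ and $f$ lie in the same layer and share exactly one node.

\subsection{The effect of pruning}

\begin{lem}\label{lem:prune}
With probability at least $1-m^{-3/4}$, all of the following hold:
\begin{itemize}
\item[(a)] $|R|\le n/\sqrt m$;
\item[(b)] $D^{[1]}_k\le5h$ for every $k\notin J_0$;
\item[(c)] $D^{[2]}_i\le18\sigma$ for every $i\in V$;
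\item[(d)] $\sum_{t,k}X_{tk}(I)^2\le22\sigma\sqrt{n|I|}$ for every $I\subset V$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $Y=\one^\top S\one=nT\db$. By \eqref{eq:bias}, \eqref{eq:signal} and $\gamma>7/n$, we have $\frac47\gamma\mu n\le\E Y\le\mu n$. The terms of
\[
Y-\E Y=2\sum_e\xi_e\sum_{f\sim e}p_f+2\sum_{\{e,f\}:\,e\sim f}\xi_e\xi_f
\]
are uncorrelated, so
\begin{equation}\label{eq:var}
\operatorname{Var}Y\le2Tn^2p(2d)^2+2Tn^3p^2\le10n\mu d_+.
\end{equation}
By Chebyshev's inequality and \eqref{eq:large},
\[
\pr\big(|Y-\E Y|>\gamma\mu n/4\big)\le\frac{160\,d_+}{(\gamma n)(\gamma d)m}\le\tfrac12m^{-3/4}.
\]
Outside this event $\gamma/4\le\db/d^2\le2$, and hence
\[
m^{1/4}\le\gamma d\sqrt m/8\le x_1\le h,\qquad m^{1/4}\le\gamma m/12\le x_2\le m/2.
\]
Threshold $\tau_l$ removes at most $\Gamma_l-1$ nodes. So $|R|\le2n\exp(-m^{1/4})\le n/\sqrt m$.

We also have $\Gamma_1\ge ne^{-h}$ and $\Gamma_2\ge ne^{-m/2}$. Note that if fewer than $\Gamma_l$ nodes have $D^{[l]}_i>y$, then all of them are pruned. Below we use the Chernoff bound $\E e^F\le e^{2\E F}$ for a sum $F$ of independent Bernoulli variables.

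(b) We have $\pr(D_k^{[1]}>5h)\le Te^{2d-5h}\le Te^{-3h}$. By Markov's inequality, fewer than $ne^{-h}$ nodes have $D_k^{[1]}>5h$, except with probability $Te^{-2h}$. These nodes are all pruned, and if $h\ge\log n$ there are none.

(c) Let $L_i=\sum_{t,k}A^{(t)}_{ik}$. Then $\pr(L_i>3m)\le e^{-m}$. Condition on the edges at $i$, and suppose that $L_i\le3m$. At most $3mn$ potential edges avoid $i$ and touch a neighbor of $i$ in their own layer. The number of these that are present has mean at most $3\sigma$, and $D_i^{[2]}$ is at most twice that number. Thus
\[
\pr(D_i^{[2]}>18\sigma)\le e^{-m}+e^{-3\sigma}\le2e^{-m}.
\]
Except with probability $2e^{-m/2}$, fewer than $ne^{-m/2}$ nodes have $D^{[2]}_i>18\sigma$, and they are all pruned.

(d) Except with probability $e^{-m}$, we have $\sum_ie^{L_i}\le ne^{3m}$. For every $I$ of size $s\ge1$, Jensen's inequality then gives
\[
\sum_{t,k}X_{tk}=\sum_{i\in I}L_i\le s\big(3m+\log(n/s)\big).
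\]
For $I\subset V$, add \eqref{eq:paths} and use (c). This gives $\sum_{t,k}X_{tk}^2\le s\big(21\sigma+\sqrt{n/s}\big)\le22\sigma\sqrt{ns}$.

Since $T\le m^{5/4}$ and $h\ge\sqrt m$, the exceptional probabilities in (b)--(d) total at most $\frac12m^{-3/4}$.
\end{proof}

\subsection{Concentration on sign vectors}

Call a pair $(I,J)$ of subsets of $[n]$ \emph{tame} if
\[
|J|\le|I|,\qquad X_{tk}(I)\le5h\ \text{ for all $t$ and all }k\notin J,\qquad \sum_{t,k}X_{tk}(I)^2\le22\sigma\sqrt{n|I|}.
\]

\begin{lem}\label{lem:disc}
With probability at least $1-n^{-\Delta^2}$, every tame pair $(I,J)$ and all sign vectors $u,v$ on $I$ satisfy
\[
|u^\top(S^J-Q^J)v|\le72\Delta^2h|I|.
\]
\end{lem}

\begin{proof}
Fix $I,J,u,v$ with $|J|\le|I|=s$ and $s\ge1$, and order the potential edges arbitrarily. For $e=(t,\{i,k\})$ and $f=(t,\{j,k\})$ with $i\ne j$ and $k\notin J$, put $w_{ef}=u_iv_j+u_jv_i$. For all other pairs put $w_{ef}=0$. Then $u^\top S^Jv=\sum_{f<e}w_{ef}A_eA_f$. Since $A_eA_f-p_ep_f=\xi_eA_f+\xi_fp_e$,
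\[
u^\top(S^J-Q^J)v=\sum_eg_e\xi_e,\qquad\text{where}\quad g_e=\sum_{f<e}w_{ef}A_f+\sum_{f>e}w_{ef}p_f.
\]
The coefficient $g_e$ depends only on the edges before $e$.

Put $y_{tk}=\one\{k\notin J\}(X_{tk}+ps)$. For $e=(t,\{i,k\})$,
\[
|g_e|\le2\cdot\one\{i\in I\}\,y_{tk}+2\cdot\one\{k\in I\}\,y_{ti}.
\]
If $(I,J)$ is tame, then $y_{tk}\le6h$ and $\sum_{t,k}y_{tk}^2\le44\sigma\sqrt{ns}+2\mu s^2/n\le46\sigma\sqrt{ns}$. In that case
\begin{equation}\label{eq:incr}
|g_e|\le24h,\qquad \sum_ep_eg_e^2\le8ps\sum_{t,k}y_{tk}^2\le368\,d\sigma s\sqrt{s/n}\le(24h)^2s\sqrt{s/n}.
\end{equation}

Let $\tilde g_e=g_e/(24h)$ if $|g_e|\le24h$, and $\tilde g_e=0$ otherwise. This too depends only on the edges before $e$. For constants $|g|\le1$ and $\theta\ge0$,
\[
\E\exp(\theta g\xi_e)\le\exp\big(p_e(\exp(\theta g)-1-\theta g)\big)\le\exp\big(p_eg^2\exp\theta\big).
\]
Conditioning on the edges one at a time, we get
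\[
\E\exp\Big(\theta\sum_e\tilde g_e\xi_e-\exp(\theta)\sum_ep_e\tilde g_e^2\Big)\le1.
\]
Take $\theta=\ell/2$, where $\ell=1+\log(n/s)$, so that $\exp(\theta)\le2\sqrt{n/s}$. By \eqref{eq:incr} and Markov's inequality,
\[
\pr\big((I,J)\text{ is tame and }u^\top(S^J-Q^J)v>72\Delta^2hs\big)\le\exp\big(-\tfrac32\Delta^2s\ell+2s\big).
\]

There are at most $\exp(s\ell)$ subsets of $[n]$ of size at most $s$. So for a given $s$ there are at most $9^s\exp(2s\ell)\le\exp(5s\ell)$ choices of $(I,J,u,v)$. Also $s\ell\ge\log n$, because $s\ell$ increases with $s$ on $[1,n]$. The union of all these events therefore has probability at most
\[
\sum_{s=1}^n\exp\big(-(\tfrac32\Delta^2-7)s\ell\big)\le n\cdot n^{-\Delta^2-1}.
\]
Replacing $u$ by $-u$ gives the absolute value.
\end{proof}

\subsection{From sign vectors to the spectral norm}

\begin{lem}\label{lem:round}
Let $H$ be a symmetric matrix and let $\alpha,\rho>0$. Suppose that $\sum_j|H_{ij}|\le\rho$ for all $i$, and that $|u^\top Hv|\le\alpha|I|$ for every set $I$ and all sign vectors $u,v$ on $I$. Then $\|H\|\le2\sqrt{\alpha\rho}$.
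\end{lem}

\begin{proof}
Let $x$ be a unit vector. For $a>0$, let $u_a$ have entries $\operatorname{sign}(x_i)\one\{|x_i|>a\}$, and let $s(a)$ be the size of its support. Then $x=\int_0^\infty u_a\,da$ and $\int_0^\infty2a\,s(a)\,da=1$. For $a<b$,
\[
|u_a^\top Hu_b|\le\min\{\alpha s(a),\ \rho s(b)\}.
\]
Put $r=\sqrt{\rho/\alpha}$. Using the first bound when $b\le ra$ and the second when $a<b/r$, we obtain
\[
|x^\top Hx|\le2\iint_{a<b}|u_a^\top Hu_b|\,da\,db
\le2\int_0^\infty ra\,\alpha s(a)\,da+2\int_0^\infty\frac br\,\rho s(b)\,db=2\sqrt{\alpha\rho}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:norm}
On the events of Lemmas \ref{lem:prune} and \ref{lem:disc}, $\|A^{[2]}-Q^{J_0}_V\|\le75\Delta\delta\mu$.
\end{prop}

\begin{proof}
We apply Lemma \ref{lem:round} to $H=(S^{J_0}-Q^{J_0})_V$, using (a)--(d) of Lemma \ref{lem:prune}. By (c) we may take $\rho=19\sigma$. We claim that we may take $\alpha=73\Delta^2h$. Let $u,v$ be sign vectors on a set $I\subset V$ of size $s\ge1$.

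If $s\ge|J_0|$, then $(I,J_0)$ is tame by (b) and (d), and Lemma \ref{lem:disc} applies directly.

If $s<|J_0|$, let $J=\{k:X_{tk}(I)>5h\text{ for some }t\}$. Each $k\in J$ contributes at least $20h^2\ge20\sigma$ to the left side of \eqref{eq:paths}, and the right side is at most $18\sigma s$. So $|J|\le s$, and $(I,J)$ is tame. By (b) we have $J\subset J_0$, so $0\le S^{J_0}\le S^J$ entrywise. Hence
\[
|u^\top Hv|\le\one_I^\top S^J\one_I+\frac{\mu s^2}n\le72\Delta^2hs+\frac{2\mu s^2}n\le73\Delta^2hs.
\]
The last step uses (a), which gives $\mu s/n\le\mu/\sqrt m\le h$.

This proves the claim, and so $\|H\|\le2\sqrt{73\cdot19}\,\Delta\sqrt{h\sigma}\le75\Delta\delta\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We use the Davis--Kahan theorem in the form of \cite[Theorem 2]{YWS}. Let $Q$ and $\hat Q$ be symmetric with $\lambda_K(Q)>\lambda_{K+1}(Q)$. Let $U$ and $\hat U$ have orthonormal columns spanning leading $K$-dimensional eigenspaces of $Q$ and $\hat Q$. Then some orthogonal matrix $O$ satisfies
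\begin{equation}\label{eq:DK}
\|\hat U-UO\|_F\le\frac{\sqrt{8K}\,\|\hat Q-Q\|}{\lambda_K(Q)-\lambda_{K+1}(Q)}.
\end{equation}

Work on the events of Lemmas \ref{lem:prune} and \ref{lem:disc}. Their intersection has the probability required in \eqref{eq:concl}. Put $\eta=\Delta\sqrt K\delta/\gamma$, so that $\eta<1/C$. We must show that $\sum_af_a\le C^2\eta^2$. By Lemma \ref{lem:prune}(a) and $\gamma\le\nm/n$,
\begin{equation}\label{eq:lost}
|R|/\nm\le m^{-1/2}/\gamma\le\eta^2\le0.01.
\end{equation}
So $n'_a:=|\mathcal C_a\cap V|\ge0.99\,\nm$ for every $a$.

\emph{The eigenvectors.} Let $Q=Q^{J_0}_V$, and let $\mathcal L$ be the space of vectors on $V$ that are constant on communities. Since $J_0\cap V=\emptyset$, the matrix $Q$ is invariant under permutations within each $\mathcal C_a\cap V$. Thus it preserves $\mathcal L$, and hence also $\mathcal L^\perp$. By \eqref{eq:bias} and \eqref{eq:signal}, its eigenvalues are at least $0.98\gamma\mu-3\mu/n$ on $\mathcal L$ and at most $3\mu/n$ on $\mathcal L^\perp$. As $\gamma>7/n$, the leading $K$-dimensional eigenspace of $Q$ is exactly $\mathcal L$, and the gap is at least $\gamma\mu/9$.

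Let $U$ have columns $\one_{\mathcal C_a\cap V}/\sqrt{n'_a}$. Proposition \ref{prop:norm} and \eqref{eq:DK} give $\|\hat U-UO\|_F\le2000\eta$. The matrix $UO$ is a competitor in step 3, so
\[
\|\hat Z\hat X-UO\|_F\le(1+\sqrt{1+\epsilon})\,\|\hat U-UO\|_F\le c\eta,\qquad c:=2000(2+\epsilon).
\]

\emph{The labels.} Call $i\in\mathcal C_a\cap V$ \emph{bad} if the $i$-th rows of $\hat Z\hat X$ and $UO$ are at distance at least $(2n'_a)^{-1/2}$, and \emph{good} otherwise. Let $b_a$ be the number of bad nodes in $\mathcal C_a$. Taking $C^2\ge2c^2+1$, we have
\[
\sum_ab_a/n'_a\le2c^2\eta^2<1.
\]
So each community contains a good node. The rows of $UO$ for communities $a\ne a'$ are at distance
\[
(1/n'_a+1/n'_{a'})^{1/2}\ge(2n'_a)^{-1/2}+(2n'_{a'})^{-1/2}.
\]
Hence good nodes from different communities receive different labels. There are only $K$ labels, so after a permutation every good node is labeled correctly. With \eqref{eq:lost},
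\[
\sum_af_a\le\sum_a\frac{b_a}{n'_a}+\frac{|R|}{\nm}\le(2c^2+1)\eta^2\le C^2\eta^2.
\]
This proves the theorem.\qed

\subsection{Proof of Proposition \ref{prop:false}}

(i) The graph consists of two independent copies of $G(n/2,d/n)$. Put $\nu=d/2$. We use two classical facts about random graphs of constant mean degree. Each holds for every fixed integer $r\ge0$ as $n\to\infty$.
\begin{itemize}
\item With probability tending to one, at least two components are copies of the star $K_{1,r+1}$ \cite{ER}.
\item The fraction of nodes with $D^{[2]}_i=r$ converges in probability to $\pr(G_2=r)$, where $G_j$ is the size of generation $j$ of a Poisson$(\nu)$ branching process. This follows from local convergence in probability \cite[Chapter 2]{vdH}.
\end{itemize}
Given $G_1$, the variable $G_2$ is Poisson$(\nu G_1)$. So $\sup_r\pr(G_2=r)\le e^{-\nu}+O(\nu^{-1/2})<1/20$ for large $d$. By \eqref{eq:var}, $\db\to\nu^2$ in probability. For large $d$, each $\Gamma_l/n$ therefore converges to a constant in $(0,1/40)$.

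The following statements hold with probability tending to one. Since $\tau_2\Gamma_2\le n\db$, the integer $\tau_2$ is bounded by a constant depending only on $d$. Both facts may thus be used with $r=\tau_2$. More than half of the nodes have $D^{[2]}_i\ge1$, and hence $D_i^{[1]}\ge1$, so $\tau_1,\tau_2\ge1$.

Consider a star component with $\tau_2+1$ leaves. Each leaf has $D^{[1]}_i=1$ and $D_i^{[2]}=\tau_2$, so it is retained. Whether or not the center is pruned, the indicator vector of the leaves is an eigenvector of $A^{[2]}=S_V$ with eigenvalue $\tau_2$. There are at least two such stars. On the other hand, $x_ix_j\le(x_i^2+x_j^2)/2$ gives, for every $x$,
\[
x^\top S_Vx\le\sum_{i\in V}D^{[2]}_ix_i^2\le\tau_2\|x\|^2.
\]
So the two largest eigenvalues both equal $\tau_2$, and every eigenvector for $\tau_2$ vanishes outside $\{i:D_i^{[2]}=\tau_2\}$. This set and $R$ each have at most $n/20$ nodes. Thus at least $0.9n$ rows of $\hat U$ are zero, and they all receive the same label. They include at least $0.4n$ nodes of each community, so $f_1+f_2\ge3/4$. The same argument applies to community sizes $n/2+o(n)$, and so to uniformly random labels.

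For large $d$ and $n$, the hypothesis of the printed statement holds with $\Delta=9$. That statement would give $f_1+f_2=O(d^{-1/2})$ with probability at least $1-4d^{-3/4}-o(1)$, a contradiction.

(ii) Here $\gamma=1/4>7/30$ and $Td\to\infty$. With $\Delta=9$ and $T$ large, the printed statement would give exact recovery with probability above $0.9$, for every balanced partition. But the expected number of paths of length two within layers is at most $nTd^2\to0$. Also, with probability tending to one, every node has an edge in some layer. So with probability tending to one, $D_i^{[1]}=1$ and $D^{[2]}_i=0$ for all $i$, whence $V=[n]$ and $A^{[2]}=0$. Steps 2--4 then receive the same input whatever the partition is. They cannot return each of two different partitions with probability above $1/2$.\qed

\section{Conclusion and Future Works}\label{sec:concl}

For $d\ge1$, the guarantee stated in \cite{BC20} is correct once paths through pruned nodes are discarded. It is also correct without that change when $Td^3\ge\log^2n$. The exponent $1/4$ has a simple source in our proof. The noise has relative size $(Td)^{-1/2}$ on sign vectors, and rounding takes a square root.

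\subsection{Future Works}
We do not claim that $\kappa$ or the exponent $1/4$ is optimal. In particular, we have not determined the exact range of $(n,T,d)$ in which the printed statement holds for Algorithm 1. Nor have we treated the results of \cite{BC20} on dependent layers, degree correction and the estimation of $K$. They use the same pruned matrix, and should be re-examined in view of Proposition \ref{prop:false}.

\end{document}
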